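# A Universal Modified Newton Method for Lipschitz Equations in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Newton method solves a nondifferentiable equation $F(x)=0$ using the derivative of an auxiliary operator $G$ close to $F$. For Lipschitz equations in $\mathbb R^d$, $d\ge2$, we show that closeness is unnecessary if the auxiliary operator may change at each step. We give one random sequence of linear auxiliary operators, whose law depends only on $d$. For every solvable Lipschitz equation with linear growth at infinity, and every starting point, the iterates approach the solution set with probability one. With a small constant step, convergence is linear in the mean exactly when $F$ has a global error bound. If the generalized Jacobians are nonsingular, a deterministic periodic sequence with long period and small step converges under the sharp semilocal solvability condition.

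**AMS (MOS) Subject Classification Codes:** 65H10, 49M15, 49J52, 60J05

**Key Words:** Modified Newton Method, Nondifferentiable Equation, Global Convergence, Semilocal Convergence, Error Bound, Hardy Inequality.

## 1. Introduction

We consider the problem of approximating a solution $x^\star$ of

$$F(x)=0, \tag{1.1}$$

where $F$ is a Lipschitz operator on the Euclidean space $\mathbb R^d$, $d\ge2$, with values in $\mathbb R^d$.

When $F$ is not differentiable, a classical approach is the modified Newton method

$$x_{n+1}=x_n-G'(x_n)^{-1}F(x_n)\qquad(n\ge0), \tag{1.2}$$

where $G$ is a differentiable operator chosen by the user [1], [13], [19]. Normalize so that $G'(x_0)=I$. Let $F-G$ and $G'$ have Lipschitz constants $M<1$ and $K$, and let $\|F(x_0)\|\le\eta$. Then (1.2) converges, even in Banach spaces, provided

$$2K\eta\le(1-M)^2. \tag{1.3}$$

Argyros [1, Remark 4] asks whether (1.3) can be weakened, and pursues this using the center–Lipschitz constant $L\le K$. Such refinements still require a good starting point and an operator $G$ close to $F$. For some equations no choice of $G$ gives local convergence (Example 1).

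We ask which hypotheses remain when the auxiliary operator may vary with $n$. Given orthogonal matrices $Q_k$ and positive numbers $a_k,b_k$, we use

$$x_{2k+1}=x_{2k}-a_kQ_kF(x_{2k}),\qquad x_{2k+2}=x_{2k+1}+b_kQ_kF(x_{2k+1}). \tag{1.4}$$

These are two steps of (1.2), with $G(x)=a_k^{-1}Q_k^Tx$ and $G(x)=-b_k^{-1}Q_k^Tx$. All matrices are fixed before $F$ is evaluated. The method stores only the current point, and it never tests or rejects a step. We prove the following.

1. For independent random $Q_k$ and explicit steps depending only on $d$ and $k$, **solvability is the only convergence condition** among Lipschitz operators of linear growth. From any $x_0$, the iterates approach the solution set almost surely. They converge to a solution if that set is totally disconnected (Theorem 5).
2. With small constant steps, convergence is linear in the mean if $\|F\|$ dominates a positive multiple of the distance to the solution set. This condition is necessary for uniform linear convergence of any method $x_{n+1}=x_n-B_nF(x_n)$ with bounded $B_n$ (Theorem 6).
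3. If Clarke's generalized Jacobians are nonsingular, randomness is unnecessary. A periodic choice converges under the sharp semilocal solvability condition (Theorem 8).

In the first two results $\|F\|$ may have arbitrarily many nonzero local minima. By comparison, the generalized Newton methods of [10], [15], [17] are fast, but they need generalized derivatives, regularity hypotheses and a good starting point.

Several of our ideas have precedents. Gradients are recovered from noncommuting steps in extremum seeking [6], [8]. Time-varying linear output feedback is studied for linear systems in [2]. Lemma 1 rests on the spherical smoothing identity used in [9], and Section 3 is related to gradient sampling [4]. The works closest to Section 2 are those of Wojtowytsch [18] and of Engquist, Ren and Yang [7], where noise that vanishes with the objective drives a process to a global minimum. They use gradients or nonlinear functions of the objective, with structural assumptions near the minimizers. Here both noise and drift come from linear steps, and Theorem 5 assumes only Lipschitz continuity near the solutions. We know of no earlier result of this kind for matrices chosen independently of the equation.

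## 2. Global convergence using random auxiliary operators

Write $U(x,r)$ for the open ball, and $\mathcal A_rh(x)$ for the mean of $h$ over it. Let $\Lambda>0$ be a Lipschitz constant of $F$, and put

$$V=\|F\|,\qquad S=F^{-1}(0),\qquad \Omega=\mathbb R^d\setminus S,\qquad \delta=\operatorname{dist}(\cdot,S).$$

The derivatives $F'$ and $\nabla V$ exist almost everywhere and are bounded by $\Lambda$.

In this section the $Q_k$ are independent and Haar distributed on the orthogonal group $O(d)$. We take

$$a_k=(\sqrt d+1)\tau_k,\qquad b_k=\sqrt d\,\tau_k, \tag{2.1}$$

and set $\beta=2\sqrt d(\sqrt d+1)>2d$ and $s=\beta+2$. Let $z_k=x_{2k}$. Omitting indices, a pair of steps sends $z$ to

$$z^+=z-\tau QF(z)+bQ\big[F(z-aQF(z))-F(z)\big]. \tag{2.2}$$

We first compute the mean of the last term.

**Lemma 1.** *Let $z\in\Omega$, $0<a\Lambda<1$, $r=aV(z)$ and $A=\mathcal A_rF'(z)$. Then*

$$\mathbb E\,Q\big[F(z-aQF(z))-F(z)\big]=-\frac ad A^TF(z), \tag{2.3}$$

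$$\big\|A^TF(z)/V(z)-\mathcal A_r\nabla V(z)\big\|\le2a\Lambda^2. \tag{2.4}$$

*Proof.* Put $u=F(z)/V(z)$. The vector $\xi=Qu$ is uniform on the unit sphere. The matrices $Q$ and $Q(2uu^T-I)$ have the same law and send $u$ to the same vector. Hence $\mathbb E[Q\mid\xi]=\xi u^T$.

With $\phi=\langle u,F\rangle$, the left side of (2.3) is therefore $\mathbb E\,\xi\phi(z-r\xi)$. By the divergence theorem, this equals $-(r/d)\mathcal A_r\nabla\phi(z)=-(r/d)A^Tu$.

On $U(z,r)$ we have $V>0$, $\nabla V=F'^TF/V$ almost everywhere, and $\|F/V-u\|\le2a\Lambda$. This gives (2.4). □

Formulas (2.2)–(2.4) lead us to the operator

$$\mathcal L\psi=V^2\Delta\psi-\beta V\langle\nabla V,\nabla\psi\rangle=V^{s}\operatorname{div}(V^{-\beta}\nabla\psi).$$

A positive supersolution of $\mathcal L$ will take the place of a majorizing sequence.

Suppose $S\ne\emptyset$ and $\eta=V(x_0)>0$. Replacing $F(x)$ by $F(x_0+\eta x/\Lambda)/\eta$, and $\tau_k$ by $\Lambda\tau_k$, only translates and rescales the iterates. In Lemmas 2 and 4 we therefore assume

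$$\Lambda=1,\qquad x_0=0,\qquad V(0)=1. \tag{2.5}$$

Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $d$ in this section. On $\Omega$ define

$$c(x)=\frac12\left(\frac{V(x)}{\delta(x)}\right)^{s},\qquad f(x)=\frac{V(x)^{s}}{(1+\|x\|)^{s-1}},\qquad U_x=U(x,V(x)/2).$$

Since $V\le\min\{\delta,1+\|\cdot\|\}$, each of $V$, $\delta$ and $1+\|\cdot\|$ stays on $U_x$ between $1/2$ and $3/2$ times its value at $x$. Thus $c$ and $f$ are comparable on $U_x$ to $c(x)$ and $f(x)$. Their Lipschitz constants there are at most $Cc(x)/V(x)$ and $Cf(x)/V(x)$.

**Lemma 2.** *There is a positive $\psi\in W^{2,2d}_{\rm loc}(\Omega)$ such that*

$$\mathcal L\psi=-c\psi-f\quad\text{a.e.},\qquad f\le C\psi,\qquad \psi(0)\le C\delta(0)^s. \tag{2.6}$$

*For each $x\in\Omega$, the function $u\mapsto\psi(x+V(x)u)/\psi(x)$ has $C^{1,1/2}$ norm at most $C$ on $U(0,1/4)$.*

*Proof.* We begin with a known Hardy inequality (see [3]). The function $\|x\|^2-\delta(x)^2$ is a supremum of affine functions, so $\Delta\delta^2\le2d$ in distributions. Also $\|\nabla\delta\|=1$ almost everywhere on $\Omega$. Testing with $\varphi^2\delta^{-s}$, where $\varphi\in C_c^\infty(\Omega)$, gives

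$$(s-d)\int\varphi^2\delta^{-s}\le2\int|\varphi|\,\|\nabla\varphi\|\,\delta^{1-s}.$$

Since $s-d\ge2$ and $V\le\delta$, the Cauchy–Schwarz inequality yields

$$\int\varphi^2\delta^{-s}\le\int\|\nabla\varphi\|^2\delta^{-\beta}\le\mathcal E(\varphi):=\int\|\nabla\varphi\|^2V^{-\beta}. \tag{2.7}$$

Let $\mathcal H$ be the completion of $C_c^\infty(\Omega)$ in the norm $\mathcal E^{1/2}$. By (2.7), it embeds in $W^{1,2}_{\rm loc}(\Omega)$. On $\mathcal H$ consider

$$J(\varphi)=\mathcal E(\varphi)-\frac12\int\varphi^2\delta^{-s}-2\int\varphi\,(1+\|x\|)^{1-s}.$$

The quadratic part is at least $\mathcal E/2$. Because $\delta(x)\le\delta(0)(1+\|x\|)$ and $\beta>d$,

$$\int\delta^s(1+\|x\|)^{2-2s}\le C\delta(0)^s.$$

So the linear part is bounded on $\mathcal H$, and $J$ has a unique minimizer $\psi$, with $\mathcal E(\psi)\le C\delta(0)^s$. As $J(|\psi|)\le J(\psi)$, we have $\psi\ge0$. The Euler equation is $\mathcal L\psi=-c\psi-f$. After division by $V^2$, its principal part is $\Delta$ and its other coefficients are locally bounded. Interior $L^p$ regularity gives $\psi\in W^{2,2d}_{\rm loc}$.

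Fix $x\in\Omega$, and let

$$\chi(y)=\varepsilon f(x)\left(\frac14-\frac{\|y-x\|^2}{V(x)^2}\right).$$

For small $\varepsilon=\varepsilon(d)>0$ we have $|\mathcal L\chi|\le f$ on $U_x$. Then $\mathcal L(\psi-\chi)\le0$ in $U_x$, and $\psi-\chi\ge0$ on its boundary. The maximum principle [11, Theorem 8.1] gives $\psi(x)\ge\varepsilon f(x)/4$.

Consequently $\mathcal L\psi+(c+f/\psi)\psi=0$ with $0\le c+f/\psi\le C$. After $U_x$ is rescaled to $U(0,1/2)$, this is a homogeneous equation with principal part $\Delta$ and coefficients bounded by $C$. Harnack's inequality [11, Theorem 8.20] shows that $\psi$ is comparable to its central value on $U(0,3/8)$. The interior $W^{2,2d}$ estimate [11, Theorem 9.11] and Sobolev embedding then give the $C^{1,1/2}$ bound.

Finally, (2.7) gives $\int_{U_0}\psi^2\le C\delta(0)^{2s}$. Harnack's inequality turns this into the bound for $\psi(0)$. □

Since $\nabla V$ is merely bounded, the mean change of $\psi$ in one pair of steps need not be close to $\tau^2\mathcal L\psi/(2d)$. The next lemma lets us average the discrepancy over several pairs.

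**Lemma 3.** *Let $g\in L^1(\mathbb R^d)$ have compact support and zero integral. Let $\nu_i$ be the law of a sum of $i$ independent uniform unit vectors. Then*

$$\|\nu_i*g\|_{L^1}\le C_g(1+i)^{-1/3}\qquad(i\ge0).$$

*Proof.* The Fourier transform $\widehat\nu_1(\omega)$ equals $1-\|\omega\|^2/(2d)+O(\|\omega\|^4)$ near zero. It has modulus less than one elsewhere, and is $O(\|\omega\|^{-(d-1)/2})$ at infinity. Hence $|\widehat\nu_1(\omega)|\le(1+\|\omega\|^2)^{-\theta}$ for some $\theta>0$.

Also $|\widehat g(\omega)|\le C_g\|\omega\|$. For large $i$, Plancherel's theorem gives $\|\nu_i*g\|_{L^2}^2\le C_gi^{-1-d/2}$. The $L^1$ norm over $U(0,\sqrt i\log i)$ is thus at most $C_gi^{-1/2}(\log i)^{d/2}$. By Hoeffding's inequality, the norm over the complement is at most $C_g/i$. For the remaining $i$, use $\|\nu_i*g\|_{L^1}\le\|g\|_{L^1}$. □

**Lemma 4.** *There is $\tau^*=\tau^*(d)>0$ with the following property. Start at $x\in\Omega$ and perform $N$ pairs of steps with a constant $\tau\le\min\{\tau^*,N^{-4}\}$. Then all iterates lie in $U_x$, and the last one, $z_N$, satisfies*

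$$\mathbb E\,\psi(z_N)\le(1+CN^{2/3}\tau^2)\psi(x)-\frac{N\tau^2}{2d}(c\psi+f)(x). \tag{2.8}$$

*Proof.* Put $\alpha=(c\psi+f)(x)/\psi(x)\le C$. Translate $x$ to zero, divide lengths and $F$ by $V(x)$, and divide $\psi$ by $\psi(x)$. This preserves $\tau$ and the form of $\mathcal L$, and now $V(0)=\psi(0)=1$.

A step starting in $U(0,1/4)$ has length $O(\tau)$. Hence all iterates, and the averaging balls about them used below, lie in $U(0,\rho)$, where $\rho=CN\tau\le C\tau^{3/4}$. Choose $\tau^*$ so that $\rho\le1/4$. With $h=\nabla\psi(0)$, Lemma 2 gives $\|h\|\le C$ and

$$\nabla\psi=h+O(\rho^{1/2}),\qquad \Delta\psi=\beta\langle h,\nabla V\rangle-\alpha+O(\rho^{1/2}) \tag{2.9}$$

almost everywhere on $U(0,\rho)$.

Consider a pair starting at $z$, and let $v=V(z)=1+O(\rho)$. By (2.2) and Lemma 1, $z^+=z-\tau v\xi+e$, where $\xi=QF(z)/v$ is uniform on the sphere and

$$\|e\|\le C\tau^2,\qquad \mathbb E[e\mid z]=-\frac{\beta\tau^2v}{2d}\big(\mathcal A_{av}\nabla V(z)+O(\tau)\big).$$

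By (2.9), $\psi(z^+)=\psi(z-\tau v\xi)+\langle h,e\rangle+O(\tau^2\rho^{1/2})$. The divergence theorem gives

$$\mathbb E[\psi(z-\tau v\xi)\mid z]-\psi(z)=\frac{\tau^2v^2}{2d}\int_0^12t\,\mathcal A_{t\tau v}\Delta\psi(z)\,dt.$$

Replacing $v$ by $1$ in a radius changes the corresponding mean of $\nabla V$ by $O(\rho)$. Therefore

$$\mathbb E[\psi(z^+)\mid z]-\psi(z)=\frac{\tau^2}{2d}\Big(\beta\langle h,w(z)\rangle-\alpha+O(\rho^{1/2})\Big), \tag{2.10}$$

where

$$w(z)=\int_0^12t\,\mathcal A_{t\tau}\nabla V(z)\,dt-\mathcal A_{(\sqrt d+1)\tau}\nabla V(z)=\int g(u)\nabla V(z+\tau u)\,du.$$

The kernel $g$ depends only on $d$ and satisfies the hypotheses of Lemma 3. Since $\mathcal A_r\nabla V$ is $(C/r)$-Lipschitz, $w$ is $(C/\tau)$-Lipschitz.

Each $\xi_i$ is uniform conditionally on the past, so the $\xi_i$ are independent. Put $\zeta_i=-\tau(\xi_0+\dots+\xi_{i-1})$. For $i\le N$ we have $\|z_i-\zeta_i\|\le CN\tau\rho$. Using Lemma 3,

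$$\|\mathbb E\,w(z_i)\|\le\|\mathbb E\,w(\zeta_i)\|+CN\rho\le C(1+i)^{-1/3}+CN^2\tau.$$

Both $N^2\tau$ and $\rho^{1/2}$ are $O(N^{-1/3})$. Taking expectations in (2.10) and summing over $i<N$ proves (2.8). □

We shall use the Robbins–Siegmund theorem [16]. Let $X_m,\varepsilon_m,u_m,v_m$ be nonnegative adapted variables with

$$\mathbb E[X_{m+1}\mid\mathcal F_m]\le(1+\varepsilon_m)X_m+u_m-v_m.$$

If $\sum(\varepsilon_m+u_m)<\infty$ almost surely, then almost surely $X_m$ has a finite limit and $\sum v_m<\infty$.

We can now prove the main result.

**Theorem 5.** *Use (1.4) and (2.1) with*

$$\tau_k=2^{-j}\qquad\text{for}\quad4^j\le k+1<4^{j+1}\quad(j\ge0). \tag{2.11}$$

*Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz with $S\ne\emptyset$, and let $x_0$ be arbitrary. Then the following hold with probability one.*

1. *Every accumulation point of $\{x_n\}$ solves (1.1).*
2. *If*

$$\liminf_{\|x\|\to\infty}\|F(x)\|/\|x\|>0, \tag{2.12}$$

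*then $\{x_n\}$ is bounded and $\operatorname{dist}(x_n,S)\to0$. If moreover $S$ is totally disconnected, for instance finite or countable, then $\{x_n\}$ converges to a solution.*

*Proof.* An iterate in $S$ never moves again. We may thus assume (2.5), so that the steps in the $j$-th range of (2.11) are $\tau=\Lambda2^{-j}$, with the original $\Lambda$.

Divide the $3\cdot4^j$ pairs in this range into groups of length $N_j=2^{\lfloor j/5\rfloor}$. Lemma 4 applies to every group once $j\ge j_0(d,\Lambda)$. Condition on the iterate at the start of range $j_0$, which we may suppose lies in $\Omega$. All later iterates then lie in $\Omega$.

The errors $CN_j^{2/3}\tau^2$ in (2.8) add up to $3C\Lambda^2N_j^{-1/3}$ over range $j$. This is summable in $j$. Apply the Robbins–Siegmund theorem to the values of $\psi$ at the starts of the groups. Since $f\le C\psi$, and $f$ changes by a bounded factor within a group, we get almost surely

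$$\sup_nf(x_n)<\infty,\qquad\sum_k\tau_k^2f(z_k)<\infty. \tag{2.13}$$

Let $0\le\varphi\in C_c^\infty(\Omega)$. For large $k$, (2.2) gives

$$\|z_{k+1}-z_k\|\le C\tau_kV(z_k),\qquad \|\mathbb E[z_{k+1}-z_k\mid z_k]\|\le C\tau_k^2V(z_k).$$

In particular $V(z_k)\le2V(z_{k+1})$. So, for large $k$, both $\varphi(z_k)$ and $\varphi(z_{k+1})$ vanish unless $z_k$ lies in a fixed compact subset of $\Omega$. On that set $f$ has a positive lower bound. Taylor's formula yields

$$\mathbb E[\varphi(z_{k+1})\mid z_k]\le\varphi(z_k)+C_{\varphi,F}\,\tau_k^2f(z_k).$$

By (2.13) and the Robbins–Siegmund theorem, $\varphi(z_k)$ converges almost surely. Its limit is zero, because $\sum\tau_k^2\varphi(z_k)<\infty$ while $\sum\tau_k^2=\infty$.

Using countably many $\varphi$ whose positivity sets cover $\Omega$, we see that $\{z_k\}$ has no accumulation point in $\Omega$. The same holds for the odd iterates, since $\|x_{2k+1}-z_k\|\le2a_kV(x_{2k+1})$ for large $k$. This proves (1).

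Under (2.12), $f(x)\to\infty$ as $\|x\|\to\infty$. By (2.13) the iterates are bounded, and by (1) they approach $S$. Since $\|x_{n+1}-x_n\|\to0$, their set of accumulation points is connected. This proves (2). □

We next determine when convergence is linear.

**Theorem 6.** *Let $F:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz.*

*(1) Suppose that $S\ne\emptyset$ and that, for some $\mu>0$,*

$$\|F(x)\|\ge\mu\operatorname{dist}(x,S)\qquad(x\in\mathbb R^d). \tag{2.14}$$

*Put $\kappa=\Lambda/\mu$. There is $t_0(d,\kappa)>0$ such that, for constant $\tau_k=\tau\in(0,t_0/\Lambda]$ and every $x_0$, method (1.4), (2.1) converges almost surely to a random $x^\star\in S$. Moreover,*

$$\mathbb E\|F(x_n)\|\le\Lambda\,\mathbb E\|x_n-x^\star\|\le Dq^n\|F(x_0)\|, \tag{2.15}$$

*where $D$ and $q<1$ depend only on $d$, $\kappa$ and $\Lambda\tau$.*

*(2) Conversely, consider any method $x_{n+1}=x_n-B_nF(x_n)$, possibly random or adaptive, with $\|B_n\|\le B$. If $\mathbb E\|F(x_n)\|\le Dq^n\|F(x_0)\|$ for all $x_0$ and $n$, with fixed $B$, $D$ and $q<1$, then $S\ne\emptyset$ and (2.14) holds for some $\mu>0$.*

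*Proof.* (1) Assume (2.5). Then $c\ge c_0:=\kappa^{-s}/2$ and $\delta(0)\le\kappa$. With $C$ as in (2.8), choose $N$ so that $CN^{-1/3}\le c_0/(4d)$, and let $t_0=\min\{\tau^*,N^{-4}\}$.

Each group of $N$ pairs multiplies $\mathbb E\psi$ by at most $1-c_0N\tau^2/(4d)$. By (2.6) and the comparability of $f$ within a group,

$$\mathbb Ef(x_n)\le D_1q_1^n$$

for some $D_1$ and $q_1<1$ depending only on the stated parameters.

Put $R_n=1+\|x_n\|$ and $R^*=\sup_nR_n$. Since $R_{n+1}\le R_n+C\tau V(x_n)$, concavity gives

$$R_{n+1}^{1/s}\le R_n^{1/s}+C\tau V(x_n)R_n^{1/s-1}=R_n^{1/s}+C\tau f(x_n)^{1/s}.$$

Minkowski's inequality in $L^s$ now shows that

$$(\mathbb ER^*)^{1/s}\le1+C\tau\sum_n(D_1q_1^n)^{1/s}<\infty.$$

By Hölder's inequality,

$$\mathbb EV(x_n)\le(\mathbb Ef(x_n))^{1/s}(\mathbb ER^*)^{1-1/s}\le D_2q_1^{n/s}.$$

Summing the bounds $\|x_{m+1}-x_m\|\le C\tau V(x_m)$ over $m\ge n$ gives almost sure convergence to a zero. Undoing the normalization gives (2.15).

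(2) The expected total length of the iteration is at most $BD\|F(x_0)\|/(1-q)$, and $F(x_n)\to0$ almost surely. Hence the iterates converge to a point of $S$, and $\operatorname{dist}(x_0,S)\le BD\|F(x_0)\|/(1-q)$. □

**Remark 7.** (a) The null set in Theorem 5 may depend on $F$ and $x_0$. Randomness cannot be removed from Theorem 6. If a fixed bounded sequence $B_n$ satisfied (2.15) for all $x_0$, then $x_0\mapsto x^\star$ would be a locally uniform limit of continuous maps. It would retract $\mathbb R^d$ onto $S$, which is impossible if $S$ is disconnected.

(b) The bound obtained in Theorem 6 deteriorates at least exponentially with $d$. No method using values of $F$ avoids this on the whole class. Indeed, for a uniform unit vector $v$, let

$$F(x)=\min\{1+\|x\|,\,4\|x-v\|\}\,e_1,$$

so that $\kappa=4$. This operator equals $(1+\|x\|)e_1$ outside $U(v,2/3)$, and any fixed point lies in that ball with exponentially small probability. Section 4 gives a class on which the rate is polynomial.

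## 3. Semilocal convergence using periodic auxiliary operators

Let $\partial F(x)$ be Clarke's generalized Jacobian [5]. It is compact, convex and upper semicontinuous in $x$, and it contains $F'(x)$ whenever the latter exists. Write $\sigma(A)$ for the least singular value of $A$.

Fix any sequence $P_0,P_1,\dots$ equidistributed in $O(d)$. We use (1.4) with

$$a_k=b_k=\tau,\qquad Q_k=P_{k\bmod p}. \tag{3.1}$$

**Theorem 8.** *Let $F$ be Lipschitz near $\overline U(x_0,R)$, and let $m:[0,R]\to(0,\infty)$ be continuous and nonincreasing. Assume*

$$\sigma(A)\ge m(\|x-x_0\|)\qquad\big(x\in\overline U(x_0,R),\ A\in\partial F(x)\big), \tag{3.2}$$

$$\|F(x_0)\|<\int_0^Rm(t)\,dt. \tag{3.3}$$

*Then for every sufficiently large $p$ there is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, method (1.4), (3.1) remains in $U(x_0,R)$ and converges R-linearly to a solution of (1.1).*

*Proof.* Choose $R'<R$ and $\varepsilon>0$ with

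$$7\varepsilon\le m(R),\qquad(1+\varepsilon)V(x_0)<\int_0^{R'}(m-6\varepsilon). \tag{3.4}$$

Convexity and upper semicontinuity of $\partial F$, with a finite covering of the ball, give $r_0>0$ such that

$$\sigma(\mathcal A_rF'(x))\ge m(\|x-x_0\|)-\varepsilon\qquad(0<r\le r_0,\ \|x-x_0\|\le R').$$

For such $x$ with $V(x)>0$, put

$$r=\tau V(x),\qquad W(x)=\mathcal A_rV(x),\qquad g(x)=\mathcal A_r\nabla V(x).$$

Then $|W-V|\le\Lambda\tau V$. For small $\tau$, (2.4) gives

$$\|g(x)\|\ge m(\|x-x_0\|)-\varepsilon-2\Lambda^2\tau. \tag{3.5}$$

One pair of steps moves $x$ by

$$D_Q(x)=\tau Q[F(x-\tau QF(x))-F(x)].$$

The functions $Q\mapsto D_Q(x)/(\tau^2V(x))$ are bounded by $\Lambda$ and are $2\Lambda$-Lipschitz. Equidistribution is uniform on such a family, by the Arzelà–Ascoli theorem. So for all large $p$, independently of $x$ and $\tau$, their averages over $P_0,\dots,P_{p-1}$ are within $\varepsilon/d$ of their Haar means.

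Fix such a $p$. Implied constants may now depend on $p$, $d$ and the data, but not on $x$ or $\tau$. The map $D_Q$ is $3\Lambda\tau$-Lipschitz in $x$, and the even iterates of one period stay within $O(\tau^2V(x))$ of $x$. By Lemma 1, a full period sends $x$ to

$$\hat x=x-\frac{p\tau^2}{d}V(x)\,(g(x)+e),\qquad\|e\|\le\varepsilon+O(\tau)\le2\varepsilon.$$

Let $\ell=\|\hat x-x\|=O(\tau^2V(x))$. For fixed $r$, the gradient of $\mathcal A_rV$ is $\mathcal A_r\nabla V$, which is $O(1/r)$-Lipschitz. Changing the radius from $\tau V(x)$ to $\tau V(\hat x)$ changes the mean of $V$ by at most $\Lambda^2\tau\ell$. Also $\langle g,g+e\rangle\ge(\|g\|-2\|e\|)\|g+e\|$. With (3.5), these facts give, for small $\tau$,

$$W(\hat x)\le W(x)+\langle g(x),\hat x-x\rangle+O(\tau\ell)\le W(x)-\big(m(\|x-x_0\|)-6\varepsilon\big)\ell. \tag{3.6}$$

Let $s_j$ be the sum of the lengths $\ell$ over the first $j$ periods, so that $\|x_{2pj}-x_0\|\le s_j$. Suppose $s_j<R'\le s_{j+1}$ for some $j$. Summing (3.6) and using the monotonicity of $m$ gives $W(x_0)\ge\int_0^{R'}(m-6\varepsilon)$. This contradicts (3.4) when $\Lambda\tau\le\varepsilon$. Hence $s_j<R'$ for all $j$. Intermediate iterates are within $O(\tau V(x))$ of the start $x$ of their period, so they remain in $U(x_0,R)$ for small $\tau$.

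Finally, $\|g+e\|\ge\varepsilon$ and $m-6\varepsilon\ge\varepsilon$. Thus (3.6) implies

$$W(\hat x)\le\Big(1-\frac{\varepsilon^2p\tau^2}{2d}\Big)W(x).$$

The residuals and the steps therefore decay geometrically, and the limit solves (1.1). □

**Remark 9.** Condition (3.3) is the Hadamard-type solvability condition for Lipschitz maps (compare [14]), and it cannot be weakened. Take $x_0=0$, extend $m$ constantly beyond $R$, and let

$$F(u)=\Big(\int_0^{u_1}m(|t|)\,dt-\eta,\ m(0)u_2,\dots,m(0)u_d\Big).$$

This operator satisfies (3.2) and has no zero in $U(0,R)$ when $\eta\ge\int_0^Rm$.

In the Euclidean setting of (1.3), one may take $m(t)=1-M-Lt$. If the hypotheses hold on $U(x_0,(1-M)/L)$, then (3.3) holds for some radius as soon as $2L\eta<(1-M)^2$. In this special case the method with frozen derivative also converges. Theorem 8, however, needs no decomposition with $M<1$.

## 4. Special cases and applications

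**(1) Equations on a ball.** Let $F$ be Lipschitz on $\overline U(0,R)$, with a zero inside and none on the boundary. For $\|x\|>R$ define

$$F(x)=\frac{\|x\|}{R}F\Big(\frac{Rx}{\|x\|}\Big).$$

The extension is Lipschitz, satisfies (2.12), and has no new zeros. Theorem 5 applies to it. If an error bound holds near each zero, then compactness and (2.12) give (2.14), so Theorem 6 applies too.

**(2) Homogeneous equations.** Let $F$ be $\Lambda$-Lipschitz and positively homogeneous of degree one, with $\|F(x)\|\ge\mu\|x\|$. Use (2.1) with $\tau=1/(16d\Lambda)$.

Euler's identity $F'(y)y=F(y)$ shows that the matrix $A$ of Lemma 1 satisfies

$$\|Az-F(z)\|\le2\Lambda aV(z)\le V(z)/4.$$

Also $d\tau^2\le ab\le2d\tau^2$, so $\|z^+-z\|\le\frac98\tau V(z)$. By (2.2) and (2.3),

$$\mathbb E\|z^+\|^2\le\|z\|^2-\Big(\frac32-\frac{81}{64}\Big)\tau^2V(z)^2\le\Big(1-\frac1{1280\,d^2\kappa^2}\Big)\|z\|^2.$$

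Thus $O(d^2\kappa^2)$ evaluations halve the mean square error, with no invertibility hypothesis.

**Example 1.** Let $F(u)=(|u_1|,\dots,|u_d|)$. Let $G$ be any operator that is continuously differentiable near $0$ with $G'(0)$ invertible, and let $\lambda(x)$ be the sum of the coordinates of $G'(0)x$. On a small ball about $0$, method (1.2) satisfies

$$\lambda(x_{n+1})\le\lambda(x_n)-\tfrac12\|x_n\|.$$

Every orbit with $\lambda(x_0)<0$ therefore leaves that ball, however small $x_0$ is. In contrast, case (2) applies with $\kappa=1$, and (1.4) converges linearly in mean square from every point.

**Example 2.** Adding one variable to the scalar example of [1] gives

$$F(u_1,u_2)=(u_1^3-\alpha+\epsilon|u_1-1|,\ u_2).$$

For all real $\alpha$ and $\epsilon$, the zero set is finite and nonempty. Extend $F$ as in case (1) from a ball containing that set in its interior. Then (1.4), (2.1), (2.11) converges almost surely to a solution from every starting point, with no restriction on $\alpha$ or $\epsilon$.

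## Conclusion

In finite dimensions, the auxiliary operators of the modified Newton method need not resemble $F$. For Lipschitz equations of linear growth, one random sequence of them approaches the solution set almost surely whenever that set is nonempty. With small constant steps, a global error bound is necessary and sufficient for uniform linear convergence in the mean. For equations with nonsingular generalized Jacobians, periodic sequences reach the sharp semilocal solvability bound. These results concern the domain of convergence: the method can be slow, and we make no claim for infinite-dimensional spaces.

## References

[1] I.K. Argyros, *On the convergence of a modified Newton method for solving equations*, Punjab Univ. J. Math., **41** (2009), 11–21.

[2] Z. Artstein, G. Weiss, *State nullification by memoryless output feedback*, Math. Control Signals Systems, **17** (2005), 38–56.

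[3] F.G. Avkhadiev, *Hardy type inequalities in higher dimensions with explicit estimate of constants*, Lobachevskii J. Math., **21** (2006), 3–31.

[4] J.V. Burke, A.S. Lewis, M.L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., **15** (2005), 751–779.

[5] F.H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.

[6] H.-B. Dürr, M.S. Stanković, C. Ebenbauer, K.H. Johansson, *Lie bracket approximation of extremum seeking systems*, Automatica, **49** (2013), 1538–1552.

[7] B. Engquist, K. Ren, Y. Yang, *Adaptive state-dependent diffusion for derivative-free optimization*, Commun. Appl. Math. Comput., **6** (2024).

[8] J. Feiling, M.-A. Belabbas, C. Ebenbauer, *Gradient approximation and multivariable derivative-free optimization based on noncommutative maps*, IEEE Trans. Automat. Control, **67** (2022).

[9] A.D. Flaxman, A.T. Kalai, H.B. McMahan, *Online convex optimization in the bandit setting: gradient descent without a gradient*, Proc. 16th ACM–SIAM Symposium on Discrete Algorithms (2005), 385–394.

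[10] H. Gfrerer, J.V. Outrata, *On a semismooth\* Newton method for solving generalized equations*, SIAM J. Optim., **31** (2021), 489–517.

[11] D. Gilbarg, N.S. Trudinger, *Elliptic partial differential equations of second order*, 2nd ed., Springer, Berlin, 1983.

[12] L.V. Kantorovich, G.P. Akilov, *Functional analysis in normed spaces*, Pergamon Press, New York, 1964.

[13] H.Ch. Lai, P.Y. Wu, *Error bounds of Newton type process on Banach spaces*, Numer. Math., **39** (1982), 175–193.

[14] B.H. Pourciau, *Global invertibility of nonsmooth mappings*, J. Math. Anal. Appl., **131** (1988), 170–179.

[15] L. Qi, J. Sun, *A nonsmooth version of Newton's method*, Math. Programming, **58** (1993), 353–367.

[16] H. Robbins, D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in: Optimizing Methods in Statistics, Academic Press, New York, 1971, 233–257.

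[17] T. Roubal, *On semilocal convergence of a semismooth\* Newton method*, arXiv:2611.32177 (2026).

[18] S. Wojtowytsch, *Stochastic gradient descent with noise of machine learning type*, Parts I and II, J. Nonlinear Sci., **33** (2023) and **34** (2024).

[19] P.P. Zabrejko, D.F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim., **9** (1987), 671–684.
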